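\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\re}{Re}

\title{\LARGE \bf Buckling-Free Equilibrium Forces in Planar Formation Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We study how large an equilibrium force can be held by the transversally passive formation controller of Yue and Zelazo, whose convergence theorem covers small forces. For an infinitesimally rigid planar formation, some fixed choice of gains and output target holds every positive multiple of a self-stress stably if and only if its transverse stiffness is positive semidefinite. We call such a self-stress buckling-free. For all others, the stable magnitude is at most linear in the gains. No nonzero buckling-free self-stress exists for five or fewer agents in general position, for agents on an ellipse, or for generic formations without a $K_6$ minor. For six agents in general position, an exact inertia formula decides when one exists, and it does on an open set of shapes. Finally, five auxiliary agents suffice to extend arbitrary edge forces on any planar framework to a buckling-free self-stress, whereas four do not always suffice.
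\end{abstract}

\section{Introduction}
Distance-based formation control steers a team of agents to a shape specified by the edge lengths of a rigid graph~\cite{krick,oh}. Its local stability theory, including recent edge-space formulations~\cite{theran}, mostly concerns equilibria at which no edge exerts a force. Yue and Zelazo~\cite{yz} used transversal passivity~\cite{yzT} to design a controller whose equilibria also carry a self-stress. Their dissipation inequality holds for controller states of any size, but their convergence theorem requires a small state, and hence a small force. We ask how far this restriction can be relaxed.

Tensegrity theory suggests a candidate answer. Super stable frameworks, whose stress matrices are positive semidefinite, are stable at every level of prestress~\cite{connelly,cw,kelly}, and they can be grown by adding vertices~\cite{yang}. However, that guarantee requires the axial stiffness of each member to be at least its tension per unit length~\cite{guest}. Under feedback, the axial stiffness is a gain that stays fixed as the force grows. Even the super stable braced square then becomes unstable (Section~\ref{sec:examples}).

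The matrix that governs large forces is instead the transverse, or geometric, stiffness. It is classical~\cite{guest}, and its sign appears as a stability criterion in~\cite{favata}. Three collinear points give it a positive semidefinite example, by the triangle inequality. We are not aware of an earlier example with a nonzero self-stress in general position, or of an earlier study of which frameworks admit one.

In this paper, we make three contributions, all for planar formations. First, we show that the sign of the transverse stiffness decides whether the controller of~\cite{yz} can hold a self-stress of an infinitesimally rigid target at all magnitudes (Theorem~\ref{thm:capacity}). Second, we show that semidefiniteness forces a cubic balance law at each agent. This law excludes broad classes of formations (Theorem~\ref{thm:obstructions}), and it leads to a complete classification for six agents in general position, the smallest number for which examples exist (Theorem~\ref{thm:six}). Third, we prove that five is the least number of auxiliary agents that always suffices to extend prescribed edge forces to a self-stress that can be held at all magnitudes (Theorem~\ref{thm:five}). With these five agents, one controller with fixed gains has a stable equilibrium for \emph{every} assignment of forces to the original edges (Corollary~\ref{cor:universal}).

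Section~\ref{sec:prelim} recalls the closed loop, and Section~\ref{sec:reform} reduces the question to geometry. Section~\ref{sec:main} contains the obstructions and constructions. Section~\ref{sec:examples} works out examples, and Section~\ref{sec:conclusion} concludes.

\paragraph*{Notations}
Norms are Euclidean or spectral, except for the maximum norm $\|\cdot\|_\infty$. We write $\mathrm P_{\mathcal L}$ for the orthogonal projector onto $\mathcal L$ and $A^+$ for the pseudoinverse of $A$. With $J$ the rotation by $\pi/2$, we set $u\times w:=\langle Ju,w\rangle$. For a stacked vector $v\in\mathbb R^{2n}$, we set $v_{ij}:=v_i-v_j$. Points are in \emph{general position} if no three are collinear, and \emph{generic} if their coordinates are algebraically independent over $\mathbb Q$. The complete graph on $n$ vertices is $K_n$.

\section{Preliminaries}\label{sec:prelim}
We first fix the rigidity terminology and state the controller under study.

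\subsection{Frameworks and Self-Stresses}
A \emph{framework} $(\mathcal G,p)$ is a simple graph $\mathcal G=(\mathcal V,\mathcal E)$ with $n$ vertices and $m$ edges, together with distinct points $p_1,\dots,p_n\in\mathbb R^2$. Let $E$ be an oriented incidence matrix, let $\bar E:=E\otimes I_2$, and let $U(p):=\blkdiag(\widehat u_1,\dots,\widehat u_m)$ collect the unit edge directions. The normalized rigidity matrix is $R(p):=U(p)^\top\bar E^\top$, and the framework is \emph{infinitesimally rigid} if $\rank R(p)=2n-3$.

A \emph{stress} is any $\omega\in\mathbb R^m$, extended by zero to nonedges. It puts the tension $\omega_{ij}\|p_{ij}\|$ on edge $\{i,j\}$, and it is a \emph{self-stress} if $\sum_j\omega_{ij}p_{ij}=0$ for every $i$. An edge is \emph{stressed} if $\omega_{ij}\ne0$, and an agent is stressed if one of its edges is.

\subsection{The Force-Sustaining Controller}
Let $(\mathcal G,p^\star)$ be an infinitesimally rigid target with edge lengths $d_{ij}$, and let $\mathcal M$ be the orbit of $p^\star$ under translations and rotations. Given gains $a,b,g>0$ and an \emph{output target}, which is a subspace $\mathcal Z\subseteq\ker\bar E$, the closed loop of~\cite{yz} is
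\begin{equation}\label{eq:loop}
\begin{cases}
\dot p=-R(p)^\top(b\,\xi+g\,\ell),\\
\dot\xi=G_{\mathcal Z}(p)(b\,\ell-a\,\xi),
\end{cases}
\end{equation}
where $\xi\in\mathbb R^m$, $\ell_{ij}:=\|p_{ij}\|-d_{ij}$, and $G_{\mathcal Z}:=U^\top\mathrm P_{\mathcal Z^\perp}U$.

For a self-stress $\omega$ of the target, put $\xi^\omega_{ij}:=\omega_{ij}d_{ij}/b$. We say that $\mathcal Z$ \emph{sustains} $\omega$ if $U(p^\star)\xi^\omega\in\mathcal Z$. In that case,
\[
x_s:=(p^\star,s\,\xi^\omega),\qquad s\ge0,
\]
is an equilibrium carrying the stress $s\omega$. The choice $\mathcal Z=\ker\bar E$ sustains every self-stress, and its target equilibria form the manifold $\mathcal X_\star:=\mathcal M\times\ker R(p^\star)^\top$. Under assumptions on $\mathcal Z$ and the gains, \cite[Theorem~1]{yz} proves convergence to the target equilibria when $p(0)$ is near $\mathcal M$ and $\xi(0)$ is small.

We call $x\in\mathcal X_\star$ \emph{exponentially semistable} if it is Lyapunov stable and every solution starting near it converges exponentially to a point of $\mathcal X_\star$. We use the following standard fact about smooth manifolds of equilibria~\cite{aulbach}: if $\mathcal X_\star$ has codimension $k$ and the Jacobian at $x$ has $k$ eigenvalues with negative real part, then $x$ is exponentially semistable.

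\section{Problem Reformulation via Transverse Stiffness}\label{sec:reform}
This section shows that stability at large forces depends on a single matrix, which involves neither the gains nor $\mathcal Z$.

\subsection{Transverse Stiffness}
For a stress $\omega$ on $(\mathcal G,p)$, define the \emph{weights} $\gamma_{ij}:=\omega_{ij}/\|p_{ij}\|^2$. The \emph{transverse stiffness} is the symmetric $2n\times2n$ matrix $H_\omega$ with quadratic form and action
\begin{align}
H_\omega[v]&:=\sum_{i<j}\gamma_{ij}\,(p_{ij}\times v_{ij})^2,\label{eq:form}\\
(H_\omega v)_i&=\sum_j\gamma_{ij}\,(p_{ij}\times v_{ij})\,Jp_{ij}.\label{eq:action}
\end{align}
Equivalently, $H_\omega=\bar E\Theta\bar E^\top$ with $\Theta:=\blkdiag\bigl(\omega_k(I_2-\widehat u_k\widehat u_k^\top)\bigr)$. It is the Hessian of the sum of the edge lengths weighted by constant tensions. If $\omega$ is a self-stress, then~\eqref{eq:action} shows that $H_\omega$ annihilates the translations and the rotation $v_i=Jp_i$.

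\begin{definition}[Buckling-free self-stress]
A self-stress $\omega$ is \emph{buckling-free} if $H_\omega\succeq0$.
\end{definition}

Applying $J$ to every block of $v$ gives
\begin{equation}\label{eq:split}
H_\omega[v]+H_\omega[(I_n\otimes J)v]=\sum_{i<j}\omega_{ij}\|v_{ij}\|^2 .
\end{equation}
Hence a buckling-free self-stress has a positive semidefinite \emph{stress matrix} $\Omega:=E\diag(\omega)E^\top$. The braced square shows that the converse fails.

\subsection{Force Capacity of the Closed Loop}
In this subsection, all matrices are evaluated at $p^\star$. Let $S:=R^\top R$, $L:=\bar E\bar E^\top$, and $\kappa:=\|\bar E\|\ge1$, and let $\sigma$ be the smallest positive singular value of $R$. We need an elementary perturbation bound.

\begin{lemma}\label{lem:perturb}
Let $D$ be symmetric with at most $r$ positive eigenvalues. If $\lambda_{\max}(D)>2r\|\Delta\|$, then $D+\Delta$ has an eigenvalue with positive real part.
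\end{lemma}

\begin{proof}
The eigenvalues of $D$ cut $[0,\lambda_{\max}(D)]$ into at most $r$ intervals. The midpoint $c>0$ of the longest one is farther than $\|\Delta\|$ from the spectrum of $D$. Thus $\|(zI-D)^{-1}\Delta\|<1$ on the line $\re z=c$, and no eigenvalue of $D+t\Delta$ crosses this line for $t\in[0,1]$.
\end{proof}

\begin{theorem}[Force capacity]\label{thm:capacity}
Let $\omega$ be a self-stress of the infinitesimally rigid target with $\|\omega\|_\infty=1$, and let $\nu:=-\lambda_{\min}(H_\omega)\ge0$.
\begin{enumerate}
\item[i)] For $\mathcal Z=\ker\bar E$, the equilibrium $x_s$ is exponentially semistable whenever $s\nu<g\sigma^2-a$. If $\mathcal G$ is complete and $\nu=0$, the conclusion holds for all $a,b,g>0$ and $s\ge0$.
\item[ii)] If $\nu>0$, then for every $\mathcal Z$ that sustains $\omega$, the equilibrium $x_s$ is unstable whenever
\begin{equation}\label{eq:upper}
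s>\frac{2\kappa^2g+8n\kappa b}{\nu}+\frac{16n^2\kappa^2a}{\nu^2}.
\end{equation}
\end{enumerate}
In particular, some fixed $(\mathcal Z,a,b,g)$ makes $x_s$ a stable equilibrium for all $s\ge0$ if and only if $\omega$ is buckling-free.
\end{theorem}

\begin{proof}
\emph{Step~1 (linearization).} Put $v:=p-p^\star$ and $\zeta:=b(\xi-s\xi^\omega)$. The derivative of $p\mapsto b\,U(p)\xi^\omega$ at $p^\star$ is $\Theta\bar E^\top$, and $\mathrm P_{\mathcal Z^\perp}U\xi^\omega=0$. The linearization of~\eqref{eq:loop} at $x_s$ is therefore
\begin{equation}\label{eq:lin}
\begin{aligned}
\dot v&=-(gS+sH_\omega)v-R^\top\zeta,\\
\dot\zeta&=\bigl(b^2G_{\mathcal Z}R-as\,U^\top\mathrm P_{\mathcal Z^\perp}\Theta\bar E^\top\bigr)v-aG_{\mathcal Z}\zeta .
\end{aligned}
\end{equation}

\emph{Step~2 (instability).} Let $\rho:=\sqrt{b^2+as}$. Since $0\preceq G_{\mathcal Z}\preceq I_m$, $\|\Theta\|=1$, and $\|R\|\le\kappa$, both off-diagonal blocks of~\eqref{eq:lin} have norm at most $\kappa\rho$ in the coordinates $(v,\zeta/\rho)$. The block-diagonal part is symmetric, has at most $2n$ positive eigenvalues, and has largest eigenvalue at least $s\nu-g\kappa^2$. By Lemma~\ref{lem:perturb}, $x_s$ is unstable if $s\nu-g\kappa^2>4n\kappa\rho$. This follows from~\eqref{eq:upper}, because
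\[
4n\kappa\rho\le4n\kappa\bigl(b+\sqrt{as}\bigr)\le4n\kappa b+\frac{s\nu}{2}+\frac{8n^2\kappa^2a}{\nu}.
\]

\emph{Step~3 (reduction).} For $\mathcal Z=\ker\bar E$, we have $\mathrm P_{\mathcal Z^\perp}=\bar E^\top L^+\bar E$ and $G_{\mathcal Z}=RL^+R^\top$. The second line of~\eqref{eq:lin} becomes
\[
\dot\zeta=RL^+\bigl((b^2+ag)Sv+a\dot v\bigr).
\]
Let $\mathcal W:=\range R^\top$. By infinitesimal rigidity, $H_\omega$ annihilates $\ker R$, so its range lies in $\mathcal W$. Hence $\mathcal W\times\range R$ is invariant under~\eqref{eq:lin}. Its dimension, $4n-6$, is the codimension of $\mathcal X_\star$. On it, $(v,\zeta)\mapsto(v,\dot v)$ is an isomorphism onto $\mathcal W\times\mathcal W$, and
\begin{equation}\label{eq:second}
\ddot v+C\dot v+(b^2+ag)\,SL^+S\,v=0,
\end{equation}
where $C:=gS+aSL^++sH_\omega$. The matrix $SL^+S$ is positive definite on $\mathcal W$, since $S\mathcal W=\mathcal W\subseteq\range L$.

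Suppose that $w^\top Cw>0$ for all nonzero $w\in\mathcal W$. A mode $e^{zt}w$ of~\eqref{eq:second}, with $w$ a complex unit vector, satisfies $z^2+z\,w^*Cw+\beta=0$ for some $\beta>0$. Thus $z\ne0$, and dividing by $z$ gives
\[
(1+\beta/|z|^2)\re z=-\re(w^*Cw)<0 .
\]
So $x_s$ is exponentially semistable.

\emph{Step~4 (damping).} Write $w=R^\top y$ with $y\in\range R$. Then $\|RL^+w\|=\|G_{\mathcal Z}y\|\le\|y\|\le\|Rw\|/\sigma^2$. If $g\sigma^2>a$, it follows that
\[
\begin{aligned}
w^\top Cw&\ge(g-a/\sigma^2)\|Rw\|^2-s\nu\|w\|^2\\
&\ge(g\sigma^2-a-s\nu)\|w\|^2 .
\end{aligned}
\]
For a complete graph, $L^+w=w/n$ on $\mathcal W$, so $C=(g+a/n)S+sH_\omega$ there. This proves both claims in~i).
\end{proof}

For $\nu>0$ and fixed $a,b$, the two bounds show that the largest stable magnitude is of exact order $g$ as $g\to\infty$. If the target has no nonzero buckling-free self-stress, then $\nu$ is bounded away from zero by compactness. Every stress held stably at $p^\star$ then has norm at most $c\,(a+b+g)$, where $c$ depends only on $(\mathcal G,p^\star)$.

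\begin{remark}[Other controllers]
The limitation is not peculiar to~\eqref{eq:loop}. Consider any $C^1$ controller $\dot\eta=F(u,\eta)$ of finite order, with input $u=\bar E^\top p$ and edge tensions $\tau(u,\eta)$, so that $\dot p=-R(p)^\top\tau$. At an equilibrium at $p^\star$ carrying $s\omega$, let $\Lambda$ be the norm of the Jacobian of $(\tau,F)$. The closed-loop Jacobian differs from $\blkdiag(-sH_\omega,0)$ by at most $\kappa^2\Lambda$ in norm. By Lemma~\ref{lem:perturb}, stability requires $\Lambda\ge s\nu/(4n\kappa^2)$.
\end{remark}

\subsection{Problem Formulation}
Theorem~\ref{thm:capacity} leaves a purely geometric question.

\begin{problem}\label{prob:main}
Determine
\begin{enumerate}
\item[i)] the least number of agents in general position that can carry a nonzero buckling-free self-stress, and all frameworks attaining this number; and
\item[ii)] the least number of auxiliary agents that always suffices to extend a given stress to a buckling-free self-stress.
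\end{enumerate}
\end{problem}

General position excludes the collinear triple, whose self-stress disappears once the middle point leaves the line. It is not evident that any example remains, since $H_\omega$ receives a negative term from every compressed edge, and every nonzero self-stress has such edges.

\section{Obstructions and Constructions}\label{sec:main}
We now solve Problem~\ref{prob:main}. Infinitesimal rigidity is not assumed in this section.

\subsection{Cubic Balance}
Call a stress \emph{cubically balanced} if its weights satisfy
\begin{equation}\label{eq:cubic}
\sum_j\gamma_{ij}f(p_{ij})=0
\end{equation}
for every agent $i$ and every homogeneous cubic $f$ on $\mathbb R^2$. Taking $f(u)=\|u\|^2\langle c,u\rangle$ shows that such a stress is a self-stress. The solutions of~\eqref{eq:cubic} are the row dependencies of Whiteley's $C^2_3$-cofactor matrix from spline theory~\cite{whiteley,crespo}.

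Let $\mathcal P\subseteq\mathbb R^{2n}$ be the space of \emph{projective fields}
\[
v_i=t+Ap_i+\langle c,p_i\rangle p_i,\qquad t,c\in\mathbb R^2,\ A\in\mathbb R^{2\times2}.
\]
Such a field vanishes at $p_i$ exactly when $(p_i,1)$ is an eigenvector of $\left(\begin{smallmatrix}A&t\\-c^\top&0\end{smallmatrix}\right)$. Four such points in general position force this matrix to be scalar, and hence zero. Therefore, \emph{a projective field is determined by its values at four points in general position, and these values can be chosen freely.}

The next proof tests $H_\omega$ on affine fields, which are familiar as zero-stiffness modes of tensegrities~\cite{schenk}.

\begin{proposition}[Cubic balance]\label{prop:cubic}
Every buckling-free self-stress is cubically balanced. Every cubically balanced stress satisfies $\mathcal P\subseteq\ker H_\omega$.
\end{proposition}

\begin{proof}
Let $\omega$ be buckling-free. For each of the four matrix units $A\in\mathbb R^{2\times2}$, let $v^A_i:=Ap_i$. Since $\sum_A(u\times Au)^2=\|u\|^4$,
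\[
\begin{aligned}
\sum_AH_\omega[v^A]&=\sum_{i<j}\omega_{ij}\|p_{ij}\|^2\\
&=\sum_i\Bigl\langle p_i,\sum_j\omega_{ij}p_{ij}\Bigr\rangle=0 .
\end{aligned}
\]
As $H_\omega\succeq0$, each $v^A$ lies in $\ker H_\omega$. By~\eqref{eq:action}, equation~\eqref{eq:cubic} holds for the components of $(u\times Au)Ju$, and these span the homogeneous cubics.

For the second claim, a projective field satisfies
\[
p_{ij}\times v_{ij}=p_{ij}\times Ap_{ij}+\langle c,p_{ij}\rangle\,(p_{ij}\times p_i).
\]
For fixed $i$, this is a quadratic form in $p_{ij}$. Hence $(H_\omega v)_i=0$ by~\eqref{eq:action} and~\eqref{eq:cubic}.
\end{proof}

At a single agent, \eqref{eq:cubic} is solved by classical interpolation.

\begin{lemma}\label{lem:local}
Let $u_1,\dots,u_k\in\mathbb R^2$ be nonzero and pairwise nonparallel. Consider the relations $\sum_jc_jf(u_j)=0$ that hold for all homogeneous cubics $f$. For $k\le4$, the only one is $c=0$. For $k=5$, they are the multiples of $c_j=1/\prod_{l\ne j}(u_j\times u_l)$.
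\end{lemma}

\begin{proof}
After a rotation, $u_j=r_j(1,t_j)$ with $r_j\ne0$ and distinct $t_j$. The condition says that $\sum_jc_jr_j^3\pi(t_j)=0$ for all polynomials $\pi$ of degree at most three. This Vandermonde system has only the zero solution for $k\le4$. For $k=5$, its solutions are the multiples of the fourth divided difference, $c_jr_j^3=1/\prod_{l\ne j}(t_l-t_j)$. The claim follows from $u_j\times u_l=r_jr_l(t_l-t_j)$.
\end{proof}

\subsection{Formations of Bounded Capacity}
We next identify formations in which every nonzero self-stress eventually buckles. For the last item, we use~\cite[Theorem~4]{albar}: a graph with at least one edge and no $K_6$ minor has an edge lying in at most three triangles. The induction follows Nevo's argument for ordinary stresses~\cite{nevo}, with Whiteley's vertex splitting~\cite{whiteley} as the inductive step.

\begin{theorem}[Obstructions]\label{thm:obstructions}
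Let $\omega\ne0$ be a buckling-free self-stress of $(\mathcal G,p)$.
\begin{enumerate}
\item[i)] If $p$ is in general position, then every stressed agent has at least five stressed edges. In particular, $n\ge6$.
\item[ii)] The stressed agents do not all lie on one ellipse.
\item[iii)] If $p$ is generic, then $\mathcal G$ has a $K_6$ minor. In particular, $\mathcal G$ is not a planar graph.
\end{enumerate}
\end{theorem}

\begin{proof}
i) Combine Proposition~\ref{prop:cubic} and Lemma~\ref{lem:local}.

ii) Discard the unstressed agents, and suppose that the rest lie on an ellipse. Apply an invertible affine map to $p$ and its linear part to $v$, keeping the weights $\gamma$. This preserves~\eqref{eq:cubic} and multiplies~\eqref{eq:form} by a positive constant. Identifying $\mathbb R^2$ with $\mathbb C$, we may thus assume $p_i=z_i$ with $|z_i|=1$.

Since $\overline{z_{ij}}/z_{ij}=-\bar z_i\bar z_j$, we have
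\[
\frac{2(z_{ij}\times v_{ij})^2}{|z_{ij}|^2}=|v_{ij}|^2+\re\bigl(\bar z_i\bar z_jv_{ij}^2\bigr).
\]
With $x:=Dv$ and $D:=\diag(\bar z_1,\dots,\bar z_n)$,
\[
\bar z_i\bar z_jv_{ij}^2=z_i\bar z_jx_i^2+z_j\bar z_ix_j^2-2x_ix_j .
\]
Equilibrium at $i$ gives $\sum_j\omega_{ij}z_i\bar z_j=\sum_j\omega_{ij}$. Summing over the edges therefore yields
\begin{equation}\label{eq:circle}
2H_\omega[v]=v^*\Omega v+\re\bigl((Dv)^\top\Omega\,Dv\bigr).
\end{equation}
Suppose $\Omega v=0$. Then~\eqref{eq:split} and $H_\omega\succeq0$ give $v\in\ker H_\omega$. Polarizing~\eqref{eq:circle} gives $\re((Dw)^\top\Omega Dv)=0$ for all $w\in\mathbb C^n$, so $\Omega Dv=0$. Thus $\ker\Omega$ is invariant under $D$. It contains the all-ones vector $\mathbf 1$, hence all $D^k\mathbf 1$. These span $\mathbb C^n$ because the $z_i$ are distinct. So $\Omega=0$, a contradiction.

iii) We show by induction on $n$ that, for a graph without a $K_6$ minor and generic $p$, the system~\eqref{eq:cubic} forces $\gamma=0$. Its matrix has entries in $\mathbb Z[p]$, so one configuration with this property suffices. The claim is trivial if there are no edges.

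Otherwise, let $\{1,2\}$ lie in at most three triangles. Contract it to obtain a simple graph $\mathcal G'$ without a $K_6$ minor, and place $\mathcal G'$ generically, with the merged vertex at $p_1$. Set $p_2:=p_1+\epsilon w$, where $w\neq0$ is parallel to no $p_{1j}$ with $j\ge3$. Replace the unknown $\gamma_{12}$ by $\tilde\gamma:=\epsilon^3\gamma_{12}$. The resulting system is continuous in $\epsilon$, so it suffices to treat $\epsilon=0$.

Adding the equations at $1$ and $2$ cancels $\tilde\gamma$, since cubics are odd. Hence the merged weights $\gamma_{1j}+\gamma_{2j}$, together with the remaining $\gamma_{ij}$, satisfy~\eqref{eq:cubic} on $\mathcal G'$, and they vanish by induction. Only $\tilde\gamma$ and the weights $\gamma_{1j}=-\gamma_{2j}$ at common neighbors $j$ are left. The equation at $1$ now involves at most four pairwise nonparallel directions, so these vanish by Lemma~\ref{lem:local}.
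\end{proof}

Item~ii) shows that adding edges need not help: a regular polygon has bounded force capacity even with the complete graph.

\subsection{Six Agents}
Let $p_1,\dots,p_6$ be in general position. It is known that $K_6$ is a circuit of the cofactor matroid~\cite{whiteley,crespo}. We need its dependency explicitly. In analogy with the four-point stress of~\cite{rss}, let $\omega^\circ$ be the stress on $K_6$ with weights
\begin{equation}\label{eq:six}
\gamma^\circ_{ij}:=\prod_{k\ne i,j}\frac1{p_{ij}\times p_{ik}} .
\end{equation}
Exchanging $i$ and $j$ changes the sign of all four factors, so $\gamma^\circ_{ij}=\gamma^\circ_{ji}$. Moreover, $\gamma^\circ_{ij}<0$ exactly when the line through $p_i$ and $p_j$ separates one of the other four points from the remaining three. Let $N(p)$ be the number of such pairs $\{i,j\}$.

\begin{theorem}[Six-agent classification]\label{thm:six}
For six points in general position, the cubically balanced stresses on $K_6$ are the multiples of $\omega^\circ$. The matrix $H_{\omega^\circ}$ has kernel $\mathcal P$, and it has exactly
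\[
9-N(p)\ \text{positive and}\ N(p)-5\ \text{negative eigenvalues.}
\]
Hence a six-agent framework in general position has a nonzero buckling-free self-stress if and only if its graph is complete and $N(p)\in\{5,9\}$.
\end{theorem}

\begin{proof}
\emph{Step~1 (balance).} By Lemma~\ref{lem:local}, a stress satisfies~\eqref{eq:cubic} at $i$ exactly when it is proportional to $\omega^\circ$ on the edges at $i$. Any two agents share an edge, so the six factors of proportionality agree.

\emph{Step~2 (kernel).} Proposition~\ref{prop:cubic} gives $\mathcal P\subseteq\ker H_{\omega^\circ}$. Conversely, let $H_{\omega^\circ}v=0$. Subtracting a projective field, we may assume $v_1=\dots=v_4=0$. For $i\le4$, equation~\eqref{eq:action} reads
\[
\gamma^\circ_{i5}(p_{i5}\times v_5)Jp_{i5}+\gamma^\circ_{i6}(p_{i6}\times v_6)Jp_{i6}=0 .
\]
Since $p_{i5}$ and $p_{i6}$ are independent, $p_{i5}\times v_5=p_{i6}\times v_6=0$ for all $i\le4$. Hence $v_5=v_6=0$.

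\emph{Step~3 (edge space).} Equip $\mathbb R^{15}$ with the bilinear form $B(x,y):=\sum_{i<j}\gamma^\circ_{ij}x_{ij}y_{ij}$. It is nondegenerate, with $15-N$ positive and $N$ negative squares, where $N=N(p)$. In this proof, $\perp$ refers to $B$. Define $(Tv)_{ij}:=p_{ij}\times v_{ij}$, so that $H_{\omega^\circ}[v]=B(Tv,Tv)$.

We have $Tv=0$ exactly when $(I_6\otimes J)v$ is an infinitesimal motion of the complete framework. Thus $\ker T$ is the three-dimensional subspace of $\mathcal P$ spanned by translations and the dilation. So $X:=\range T$ has dimension $9$, and $X_0:=T\mathcal P$ has dimension $5$. By Step~2, $X_0=X\cap X^\perp$.

\emph{Step~4 (a positive normal vector).} Let $x^\circ_{ij}:=(p_i\times p_j)^2=(p_i\times p_{ij})^2$. For fixed $i$, this is a quadratic form in $p_{ij}$, so~\eqref{eq:cubic} gives
\[
B(x^\circ,Tv)=\sum_i\Bigl\langle v_i,\sum_j\gamma^\circ_{ij}x^\circ_{ij}Jp_{ij}\Bigr\rangle=0 .
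\]
We claim that $B(x^\circ,x^\circ)=1$, that is,
\begin{equation}\label{eq:one}
\sum_{i<j}\gamma^\circ_{ij}\,(p_i\times p_j)^4=1 .
\end{equation}
This is an instance of Chung--Yao interpolation~\cite{chungyao}. On the three-dimensional space of affine functions $\psi:\mathbb R^2\to\mathbb R$, consider the quartic forms
\[
F_{ij}(\psi):=\gamma^\circ_{ij}\prod_{k\ne i,j}\psi(p_k),\qquad i<j .
\]
Let $\psi_{kl}(y):=(p_l-p_k)\times(y-p_k)$ for $k<l$. Then $F_{ij}(\psi_{kl})$ equals $1$ if $(i,j)=(k,l)$ and $0$ otherwise. Quartic forms in three variables form a space of dimension $15$, so every such form satisfies $F=\sum_{i<j}F(\psi_{ij})F_{ij}$. Take $F(\psi)=\psi(0)^4$ and evaluate at $\psi\equiv1$. Since $\psi_{ij}(0)=p_i\times p_j$, this gives~\eqref{eq:one}.

\emph{Step~5 (inertia).} By Step~4, $x^\circ\in X^\perp\setminus X$. Hence $X\oplus\mathbb Rx^\circ\subseteq X_0^\perp$, with equality because both have dimension $10$. As $B$ vanishes on the five-dimensional space $X_0$, passing from $\mathbb R^{15}$ to $X_0^\perp/X_0$ removes five positive and five negative squares. Splitting off $x^\circ$ removes one more positive square. So $B$ has $9-N$ positive and $N-5$ negative squares on $X/X_0$, and the same holds for $H_{\omega^\circ}$.

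Finally, a nonzero buckling-free self-stress is a multiple of $\omega^\circ$ by Proposition~\ref{prop:cubic}, so it uses all $15$ edges. Such a multiple exists exactly when $H_{\omega^\circ}$ is semidefinite.
\end{proof}

The value $N=5$ is attained on an open set. Define the \emph{core} of a strictly convex pentagon $q_1\cdots q_5$ as the set of its interior points lying in none of the closed triangles $q_{k-1}q_kq_{k+1}$, with indices modulo $5$ (Fig.~\ref{fig:pentagon}). The core is open and meets no line through two vertices.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=1.7]
\fill[blue!12] (126:0.382)--(198:0.382)--(270:0.382)--(342:0.382)--(54:0.382)--cycle;
\foreach \t in {90,162,234,306,378}{
  \draw[blue!60!black,thick] (0,0)--(\t:1)--({\t+72}:1);
  \draw[orange!85!black,very thick,dashed] (\t:1)--({\t+144}:1);}
\foreach \t in {90,162,234,306,378}{\fill (\t:1) circle (1.2pt);}
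\fill (0,0) circle (1.2pt);
\end{tikzpicture}
\caption{A buckling-free self-stress. Solid edges are in tension and dashed edges in compression. The pentagon may be any strictly convex one, and the sixth agent may lie anywhere in its core (shaded).}
\label{fig:pentagon}
\end{figure}

\begin{corollary}[Pentagon with a core point]\label{cor:pentagon}
For a strictly convex pentagon and a sixth point in its core, $\omega^\circ$ is buckling-free.
\end{corollary}

\begin{proof}
The line of a side has the other four points on one side. The line of a diagonal separates one vertex from the other three points. The sixth point is interior to each triangle $q_kq_{k+2}q_{k+3}$, so its line to $q_k$ has two vertices on each side. Thus $N=5$.
\end{proof}

In particular, items~i) and~iii) of Theorem~\ref{thm:obstructions} are sharp.

\subsection{Five Auxiliary Agents}
Let $\omega$ be any stress on $(\mathcal G,p)$, balanced or not. A \emph{$k$-agent extension} adds $k$ agents at new, distinct positions, adds any edges having at least one new endpoint, and chooses a self-stress $\widehat\omega$ of the enlarged framework that agrees with $\omega$ on $\mathcal E$.

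\begin{theorem}[Five agents are optimal]\label{thm:five}
The following hold in the plane.
\begin{enumerate}
\item[i)] Given any framework, place five new agents at the vertices of a strictly convex pentagon whose core contains $p_1,\dots,p_n$. Join them to each other and to all original agents. The enlarged framework is infinitesimally rigid, and every $\omega\in\mathbb R^m$ extends to a buckling-free self-stress on it.
\item[ii)] There is an infinitesimally rigid framework on $13$ agents, with a self-stress, that has no buckling-free $k$-agent extension for any $k\le4$, wherever the new agents are placed.
\end{enumerate}
\end{theorem}

\begin{proof}
i) A large regular pentagon has the required property. The five new agents form an infinitesimally rigid framework, and each original agent is attached to it by nonparallel edges. This gives infinitesimal rigidity.

\emph{Step~1 (a balanced extension).} Fix $\{i,j\}\in\mathcal E$. The line through $p_i$ and $p_j$ meets the core, so it contains at most one new agent. Hence four of the new agents, together with $p_i$ and $p_j$, are in general position. Their stress~\eqref{eq:six} is cubically balanced and nonzero on $\{i,j\}$, and all its other edges are new. Scale it to equal $\omega_{ij}$ on $\{i,j\}$, and sum over $\mathcal E$. This yields a cubically balanced extension $\omega'$ of $\omega$. By Proposition~\ref{prop:cubic}, $\mathcal P\subseteq\ker H_{\omega'}$.

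\emph{Step~2 (a dominating stress).} Let $\omega^{(i)}$ be the stress of Corollary~\ref{cor:pentagon} on the pentagon and $p_i$, and set $\omega^+:=\sum_i\omega^{(i)}$. This stress vanishes on $\mathcal E$, and $H_{\omega^+}\succeq0$. If $H_{\omega^+}[v]=0$, then by Theorem~\ref{thm:six} the field $v$ is projective on each of these $n$ sets of six points. The $n$ projective fields agree on the pentagon, so they coincide. Thus
\begin{equation}\label{eq:plus}
\ker H_{\omega^+}=\mathcal P .
\end{equation}
Both $H_{\omega'}$ and $H_{\omega^+}$ annihilate $\mathcal P$, and the latter is positive definite on its orthogonal complement. Therefore $\widehat\omega:=\omega'+t\omega^+$ is buckling-free for large $t$.

ii) Take a strictly convex pentagon and eight points in its core, all $13$ in general position, with the complete graph. Form $\omega^+$ as in Step~2, and prescribe $\omega:=-\omega^+$. Suppose that $\widehat\omega$ is a buckling-free extension with at most four new agents.

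The new agents determine at most six lines, each containing at most two original agents. So some original agent $i$ lies on none of them, and its at most four new edges are pairwise nonparallel. Both $\widehat\omega$ and $\omega$ satisfy~\eqref{eq:cubic} at $i$, and their difference is supported on new edges. By Lemma~\ref{lem:local}, the new edges at $i$ are unstressed.

Let $v\ne0$ move only agent $i$. It is not a projective field of the original framework, since it vanishes at $12$ points in general position. By~\eqref{eq:plus}, $H_{\widehat\omega}[v]=-H_{\omega^+}[v]<0$, a contradiction.
\end{proof}

The enlarged framework in item~i) does not depend on $\omega$. This has the following consequence for the closed loop.

\begin{corollary}[One controller for all forces]\label{cor:universal}
Run~\eqref{eq:loop} on the enlarged framework of Theorem~\ref{thm:five}i), with $\mathcal Z=\ker\bar E$ and any fixed positive gains satisfying $g\sigma^2>a$ for that framework. For every $\omega\in\mathbb R^m$, there is an exponentially semistable target equilibrium at which the original edges carry exactly $\omega$.
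\end{corollary}

\begin{proof}
Taking $t$ large gives a nonzero buckling-free extension $\widehat\omega$. Apply Theorem~\ref{thm:capacity}i) to $\widehat\omega/\|\widehat\omega\|_\infty$, with $\nu=0$ and $s=\|\widehat\omega\|_\infty$.
\end{proof}

\section{Examples}\label{sec:examples}
Three exact calculations illustrate the results.

\emph{Braced square.} Place four agents at $(x,y)=(\pm1,\pm1)$, with $\omega=1$ on the sides and $\omega=-1$ on the diagonals, and let $\mathcal Z=\ker\bar E$. This is the standard super stable tensegrity. The fields $(x,-y)$, $(y,x)$, $(xy,0)$, $(0,xy)$, and $(x,y)$ span $\mathcal W$. They are eigenvectors of $S$ with eigenvalues $2,2,2,2,4$, and of $H_\omega$ with eigenvalues $-2,2,2,2,0$. By~\eqref{eq:second}, the amplitude $\alpha$ of the first field obeys
\[
\ddot\alpha+2\bigl(g+\tfrac a4-s\bigr)\dot\alpha+(b^2+ag)\,\alpha=0,
\]
while the other modes are damped for all $s\ge0$. Thus $x_s$ is stable for $s<g+a/4$ and unstable for $s>g+a/4$, and stability is lost through an oscillation. For the gains $a=b=1$, $g=25$ used in~\cite{yz}, the threshold is $25.25$.

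\emph{The twelve-agent chain.} In the formation simulated in~\cite[Section~V]{yz}, each agent has at most three edges to agents of higher index, and these edges are pairwise nonparallel. Applying Lemma~\ref{lem:local} to the agents in order shows that no nonzero stress is cubically balanced. Hence the forces it can hold stably are $O(a+b+g)$, uniformly over all output targets.

\emph{Regular pentagon with its center.} Place the vertices at $\theta^j\in\mathbb C$, where $\theta:=e^{2\pi\mathrm i/5}$, and let $\varphi:=(1+\sqrt5)/2$. Up to a positive factor, \eqref{eq:six} gives $\omega=5$ on the spokes, $\omega=1/\varphi$ on the sides, and $\omega=-\varphi$ on the diagonals. Write the vertex displacements as $v_j=\sum_{k=0}^4c_k\theta^{jk}$, and let $v_{\mathrm c}$ be the displacement of the center. Then
\[
H_\omega[v]=\tfrac{25}{2}\bigl(|c_3|^2+|c_0-\bar c_2-v_{\mathrm c}|^2\bigr).
\]
Indeed, the two complex quantities are coordinates on $\mathbb R^{12}/\mathcal P$, and fivefold symmetry allows only their squared moduli to appear. Moving the center alone fixes the second coefficient, and the trace $2\sum_{i<j}\omega_{ij}=40$ fixes the first. By Theorem~\ref{thm:capacity}i), with $\mathcal Z=\ker\bar E$, every positive multiple of this stress is held stably by all positive gains, however small.

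\section{Concluding remarks}\label{sec:conclusion}
Transverse stiffness determines how far the small-force restriction of~\cite{yz} can be lifted. For formations on an ellipse, and for generic formations without a $K_6$ minor, the gains must grow in proportion to the force, whatever the output target. In general position, the restriction first disappears at six agents. Five auxiliary agents remove it for arbitrary forces on any planar framework, and this number is optimal for buckling-free extensions.

The stability statements are local: the neighborhood of attraction and the convergence rate may depend on the force. The auxiliary edges may also carry much larger forces than the prescribed ones. We leave open the classification for seven or more agents, including whether a formation in strictly convex position can carry a nonzero buckling-free self-stress, and the corresponding numbers in three dimensions.

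\end{document}
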